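# Bounding an eigenvalue of a symmetric interval matrix: faster algorithms and nearly matching lower bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to enclose, within $\epsilon$, the least value of the $k$th largest eigenvalue of an $n\times n$ rational symmetric interval matrix whose entries have widths at most $w$. For an integer $q\ge\max\{2,nw/\epsilon\}$, the branch-and-bound method of Nerantzis and Adjiman needs $2^{O(n^2\log q)}$ iterations. For $2\le k\le n$, put $s=k-1$, $r=n-k+1$ and
$$\Phi=\min\{sq^2,\ s^{3/2}q,\ sr\log q,\ nr\}.$$
We give a deterministic algorithm with running time $2^{O(\Phi\log^2(2\Phi))}$ times a polynomial in the input length. Under the exponential time hypothesis (ETH), this exponent is optimal up to a power of $\log\Phi$. The lower bound holds for $q$ above an absolute constant, along every efficiently computable sequence of parameters whose $j$th value of $\Phi$ has order $j$. Its instances have unequal widths, some of them zero.

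**Keywords:** global optimization; branch-and-bound; interval matrix; eigenvalue bounds; exponential time hypothesis

**AMS Subject Classification:** 65G40; 15A18; 90C26; 68Q17

## 1. Introduction

When the entries of a symmetric matrix are known only up to intervals, each eigenvalue varies over an interval too. The endpoints of these intervals are needed in vibration analysis, in convexity tests and in the search for saddle points of a given index. Computing them is NP-hard already for the smallest eigenvalue [14,24].

Several special cases are well understood. Minimizing the largest eigenvalue is a semidefinite program, and Hertz [13] minimizes the smallest one by inspecting $2^{n-1}$ matrices. Deif [7] treats matrices whose eigenvectors have constant signs, and Hladík [15] studies tridiagonal matrices. Hladík, Daney and Tsigaridas give inexpensive outer bounds [16], and an enumeration of $O(3^n)$ matrices that is exact when the eigenvalue ranges are disjoint [17].

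Nerantzis and Adjiman [20] handle every eigenvalue, including those with overlapping ranges, by bisecting the entries. Their Proposition 4.3 guarantees precision $\epsilon$ after
$$\left\lceil\left(\frac{(n-1)w}{2\epsilon}\right)^{(n^2-n)/2}-1\right\rceil \tag{1}$$
bisections, where $w$ is the width of the off-diagonal entries. They note that no better complexity bound was known to them. General decision procedures for the reals [2] remove $\epsilon$ from the exponent, but with the entries as unknowns the exponent remains at least quadratic in $n$.

We replace the exponent in (1) by the quantity $\Phi$ of the abstract, up to logarithmic factors. We also prove that, under ETH and the conditions of Theorem 2.1, no deterministic algorithm does substantially better. Each of the four terms of $\Phi$ is therefore necessary. For example, at polynomial precision the optimal exponent is $n^{1+o(1)}$ for $k=n-1$. For $k=\lceil n/2\rceil$ it is $n^{2+o(1)}$ once $\epsilon\le w\sqrt n$. To our knowledge, matching bounds of this kind were not previously available for intermediate eigenvalues.

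The proofs adapt ideas from several areas. Branching on eigenvectors appears in [5,25]. Our two measures of progress come from weak regularity [11] and matrix multiplicative weights [1,26]. The lower bound uses routing networks as in [23], arranged as a layered product [10]; rectangular proof systems [6] exploit a related row and column structure. At high precision we use a variant of the folding constructions of [4,27], in the spirit of the hardness result of Pardalos and Vavasis [22].

Section 2 states the main theorem and collects the tools. Section 3 gives the algorithms. Sections 4 and 5 construct the hard instances. Section 6 completes the proof and gives examples, and Section 7 concludes.

## 2. Preliminaries

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. The positive semidefinite part of a symmetric matrix $A$ is $A_+$. Its traceless part is $A^\circ=A-(\operatorname{tr}A/d)I$, where $d$ is its order. The function $\log$ has base 2.

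**Definition 1** (symmetric interval matrix). For symmetric $C$ and symmetric entrywise nonnegative $R$, let
$$[M]=\{M=M^T:\ |m_{ij}-c_{ij}|\le R_{ij}\ \text{for all } i,j\},\qquad \underline{\lambda_k}=\min_{M\in[M]}\lambda_k(M).$$
We denote by $w$ the largest off-diagonal width. The Frobenius projection $\Pi$ onto $[M]$ clips each entry to its interval.

By monotonicity, the diagonal may be fixed at its lower endpoints [16], so we assume $R_{ii}=0$. Upper endpoints need no separate treatment, since $\overline{\lambda_k}([M])=-\underline{\lambda_{n-k+1}}(-[M])$.

**Definition 2** (the bounding problem). Let $2\le k\le n$ and $q\ge2$ be integers. An instance of $\mathrm{EIG}(n,k,q)$ consists of a rational $[M]$ of order $n$ and a rational $\epsilon>0$ with $nw\le q\epsilon$. The task is to find rationals $l\le\underline{\lambda_k}\le u$ with $u-l\le\epsilon$. We write $\mathcal L$ for the binary input length, including $q$, and set
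$$s=k-1,\qquad r=n-k+1,\qquad \Phi=\min\{sq^2,\ s^{3/2}q,\ sr\log q,\ nr\}.$$

**Theorem 2.1.**

(a) *$\mathrm{EIG}(n,k,q)$ can be solved deterministically in time $2^{O(\Psi)}\mathcal L^{O(1)}$, where*
$$\Psi=\min\{sq^2,\ s^{3/2}q\log^2q,\ sr\log(nq),\ nr\log n\}=O(\Phi\log^2(2\Phi)).$$

(b) *Assume ETH. There are absolute constants $c$ and $q_0$ with the following property. Let $(n_j,k_j,q_j)_{j\ge1}$ be parameters with $q_j\ge q_0$ and $\Phi_j=\Theta(j)$. Suppose the $j$th triple can be written down in time $2^{O(\sqrt j)}$, with $n_j$ in unary. Then no deterministic algorithm solves all the problems $\mathrm{EIG}(n_j,k_j,q_j)$ in time*
$$2^{O(\Phi_j/\log^c(2\Phi_j))}\mathcal L^{O(1)}.$$

Triples may repeat in (b). We always have $\Psi=O(n^2\log q)$: use the first term if $q\le\sqrt n$, and the third otherwise.

We use ETH in its equivalent sparse form [18]: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided deterministically in time $2^{o(m)}$. We also need five known results.

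**(F1) Rational diagonalization** [8]. Given a rational symmetric $A$ and a rational $\eta>0$, one can compute in polynomial time a rational orthogonal $Q$ and a rational diagonal $D$ with $\|A-QDQ^T\|\le\eta$.

**(F2) Ellipsoid method** [12]. Suppose a set defined by rational linear matrix inequalities lies in the ball of radius $2^\beta$ about the origin and contains a ball of radius $2^{-\beta}$. Let $f$ be convex and $2^\beta$-Lipschitz on it, with values and gradients approximable in polynomial time. Then a feasible rational point with value at most $\min f+1/2$ can be found in time polynomial in $\beta$ and the input length.

**(F3) Sign conditions** [2, Chapter 13]. The sign vectors realized by $p\ge2$ rational polynomials of bounded degree in $d$ real variables can be listed in time $p^{O(d)}$ times a polynomial in the bit length.

**(F4) Gap Max-Cut.** A 3-CNF formula with $m$ clauses can be transformed in polynomial time into a multigraph $\Gamma$ of bounded degree and an integer $\mu$, with $m\le|V(\Gamma)|\le m(\log m)^{O(1)}$. If the formula is satisfiable, $\operatorname{maxcut}(\Gamma)\ge\mu$. Otherwise $\operatorname{maxcut}(\Gamma)\le\mu-\gamma_0|V(\Gamma)|$, where $\gamma_0>0$ is absolute. This is the quasilinear PCP theorem [9] followed by the standard linear-size reductions [21].

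**(F5) Beneš routing** [3]. For $h\geq1$ there are maps $\pi_1,\dots,\pi_{2h-1}$ of $\{0,1\}^h$, each flipping one fixed bit, with the following property. Every permutation of $\{0,1\}^h$ factors, in time $2^{O(h)}$, into $2h-1$ permutations, the $i$th of which sends each $x$ to $x$ or $\pi_i(x)$.

The next lemma serves both the algorithms and the lower bound.

**Lemma 2.2.** *Let $C=C_0\oplus C_1\oplus C_2$ relative to an orthogonal decomposition, where $C_1\succeq KI$ has order $p$ and $C_2\preceq-KI$. Let $\Delta$ be symmetric with $\|\Delta\|\le\rho$, let $\Delta_0$ be its compression to the first summand, and put $\xi=\lambda_j(C_0+\Delta_0)$. If $\eta>0$ and $K\ge|\xi|+\eta+\rho+\rho^2/\eta$, then $|\lambda_{p+j}(C+\Delta)-\xi|\le\eta$.*

*Proof.* Put $\zeta=\rho+\rho^2/\eta$. Write $x=x_0+x_1$, where $x_0$ is the component in the first summand. Then
$$|x^T\Delta x-x_0^T\Delta_0x_0|\le2\rho\|x_0\|\|x_1\|+\rho\|x_1\|^2\le\eta\|x_0\|^2+\zeta\|x_1\|^2.$$
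Thus $C+\Delta$ lies between the two matrices $(C_0+\Delta_0\pm\eta I)\oplus(C_1\pm\zeta I)\oplus(C_2\pm\zeta I)$. Their $(p+j)$th eigenvalues are $\xi\pm\eta$. ∎

## 3. The bounding algorithms

### 3.1 Normalization

Multiply $[M]$ by $100/\epsilon$. Then $\|R\|_F\le\rho:=50q$, and it suffices to estimate $\underline{\lambda_k}$ within 50.

Using (F1), replace $C$ by a matrix within distance 1 that has a rational eigendecomposition. Shift it so that $\lambda_k(C)=0$, and clip its eigenvalues to $[-K,K]$, where $K=4\rho^2$. Apply Lemma 2.2 with $\eta=1$ before and after clipping, taking for $C_0$ the part with spectrum in $(-K,K)$. Here $|\xi|\le\rho$, so clipping changes $\underline{\lambda_k}$ by at most 2.

It now suffices to estimate the new optimum $\lambda^*$ within 40. We have
$$-\rho\le\lambda^*\le0,\qquad\|M\|\le K+\rho\quad(M\in[M]).$$
Fix a minimizer $M^*$.

For a rational symmetric $A$ with $\|A\|\le3K$, round $A$ to a fixed grid and apply (F1), with total error at most $1/2$. The leading $k$ eigenvectors give a rational $n\times k$ matrix $V(A)$ with orthonormal columns such that
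$$V(A)^TA\,V(A)\succeq(\lambda_k(A)-1)I. \tag{2}$$
Its bit length is polynomial in $n$ and $\log q$.

For rational $0<\delta<1$, let $\mathcal N_\delta$ consist of the points of $(\delta/\lceil\sqrt k\rceil)\mathbb Z^k$ in the unit ball. Rounding towards zero shows that every unit vector is within $\delta$ of $\mathcal N_\delta$. Comparing volumes gives $|\mathcal N_\delta|\le(O(1)/\delta)^k$.

### 3.2 Branching on rank-one corrections

**Algorithm 1** (rank-one branching)

1. Place $M=C$ at the root.
2. Give each node $M$ of depth less than $\rho^2$ the children $\Pi(M\pm vv^T)$, for $v=V(M)y$ and $y\in\mathcal N_{1/4}$.
3. Return the least value of $\lambda_k(M)$ over all nodes, computed within 1.

**Proposition 3.1.** *Algorithm 1 estimates $\lambda^*$ within 4 in time $2^{O(sq^2)}\mathcal L^{O(1)}$.*

*Proof.* Every node belongs to $[M]$. Suppose $\lambda_k(M)\ge\lambda^*+3$, and put $V=V(M)$ and $D=V^T(M-M^*)V$. The range of $V$ contains a unit vector whose Rayleigh quotient for $M^*$ is at most $\lambda^*$. Hence $\|D\|\ge2$ by (2).

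Choose $y\in\mathcal N_{1/4}$ within $1/4$ of a unit eigenvector of $D$ attaining its norm. Then $|y^TDy|\ge\|D\|/2\ge1$. For $v=Vy$ and the appropriate sign,
$$\|\Pi(M\pm vv^T)-M^*\|_F^2\le\|M-M^*\|_F^2-2+\|v\|^4\le\|M-M^*\|_F^2-1.$$
The initial squared distance is at most $\rho^2$, so some node has $\lambda_k(M)<\lambda^*+3$.

The tree has $2^{O(k\rho^2)}$ nodes, and $k\le2s$. Bit lengths increase by a polynomial amount at each level. ∎

### 3.3 Branching with an entropy potential

When $q>\sqrt s$, a different potential gives a shallower tree. For an integer $t\in[-\rho,0]$, let $P_0$ be a best approximation of rank at most $s$ to $(C-tI)_+$, obtained by truncating its eigendecomposition. Put $X_0=P_0+2I$ and
$$\psi(X)=\operatorname{tr}(X\ln X-X\ln X_0-X+X_0).$$
This function is convex, with gradient $\ln X-\ln X_0$ and minimum $\psi(X_0)=0$. For a finite set $\mathcal V$ of vectors, consider
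$$\min\ \psi(X)\quad\text{s.t.}\quad M\in[M],\quad M-tI\preceq X,\quad I\preceq X\preceq3KI,\quad v^TXv\le4\ \ (v\in\mathcal V). \tag{3}$$

**Algorithm 2** (entropy branching)

1. For every integer $t\in[-\rho,0]$, start a tree with root $\mathcal V=\emptyset$.
2. At each node, run (F2) on (3) for a fixed polynomial time. Discard the node unless a feasible pair $(M,X)$ is returned.
3. Up to depth $\lceil3\sqrt s\,\rho\ln(3K)\rceil+1$, create the children $\mathcal V\cup\{V(X)y\}$ for $y\in\mathcal N_{1/(3\rho)}$.
4. Return the least value of $\lambda_k(M)$ found, computed within 1.

**Proposition 3.2.** *Algorithm 2 estimates $\lambda^*$ within 19 in time $2^{O(s^{3/2}q\log^2q)}\mathcal L^{O(1)}$.*

*Proof.* The depth is $O(\sqrt s\,q\log q)$, and each node has $q^{O(s)}$ children. This gives the time bound.

For correctness, take $t=\lceil\lambda^*\rceil$, $P^*=(M^*-tI)_+$ and $X^*=P^*+2I$. Then $\operatorname{rank}P^*\le s$ and $\|P^*\|\le2K$. Projection onto the semidefinite cone is nonexpansive, so $\|P^*-(C-tI)_+\|_F\le\rho$. By its optimality, $P_0$ satisfies the same inequality. Therefore $P^*-P_0$ has rank at most $2s$ and Frobenius norm at most $2\rho$. Both $\ln X^*$ and $\ln X_0$ lie between $0$ and $\ln(3K)I$, so convexity gives
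$$\psi(X^*)\le\|X^*-X_0\|_1\,\|\ln X^*-\ln X_0\|\le3\sqrt s\,\rho\ln(3K). \tag{4}$$

Call a node *good* if $v^TX^*v\le3$ for all $v\in\mathcal V$. The root is good. At a good node, $(M^*,X^*)$ satisfies every constraint involving $X$ with slack at least 1. Thus (F2) applies, with the nonconstant entries as variables. It returns a pair with $0\le\psi(X)\le\psi(X^*)+1/2$.

Suppose a good node has $\lambda_k(M)\ge t+17$. Then $\lambda_k(X)\ge17$. Since $\operatorname{rank}P^*<k$, some unit vector $x$ satisfies $P^*V(X)x=0$. Choose $y\in\mathcal N_{1/(3\rho)}$ within $1/(3\rho)$ of $x$, and put $v=V(X)y$. Then
$$v^TX^*v\le2+\frac{2K}{9\rho^2}\le3,\qquad v^TXv\ge16\|y\|^2\ge12.$$
The corresponding child is good. Its solution $X'$ satisfies $v^TX'v\le4$.

Let $\phi(x)=x\ln x$. We claim that $Y\mapsto\psi(Y)-\phi(v^TYv)$ is convex on positive definite matrices. Work in an eigenbasis of $Y$, with eigenvalues $\xi_i$. For a symmetric direction $H$,
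$$\nabla^2\psi(Y)[H,H]=\sum_{i,j}H_{ij}^2\frac{\ln\xi_i-\ln\xi_j}{\xi_i-\xi_j}\ge\sum_{i,j}\frac{2H_{ij}^2}{\xi_i+\xi_j}\ge\frac{(v^THv)^2}{v^TYv}.$$
The quotient is read as $1/\xi_i$ when $\xi_i=\xi_j$. The first inequality compares the logarithmic and arithmetic means. The second is Cauchy–Schwarz, together with $\|v\|\le1$. This proves the claim.

For $\alpha>\beta>0$, the expression $\phi(\alpha)+\phi(\beta)-2\phi((\alpha+\beta)/2)$ increases with $\alpha$ and decreases with $\beta$. Consequently,
$$\psi(X)+\psi(X')-2\psi\left(\tfrac{X+X'}2\right)\ge\phi(12)+\phi(4)-2\phi(8)>2.$$
The midpoint of the two solutions is feasible at the parent, so its value is at least $\psi(X)-1/2$. Hence $\psi(X')\ge\psi(X)+1$.

By (4), this increase cannot continue to the full depth. Some node therefore has $\lambda_k(M)<t+17<\lambda^*+18$. ∎

### 3.4 Two methods for high precision

Both methods search for an $r$-dimensional subspace on which $M-tI$ is negative semidefinite. Such a subspace exists exactly when $\lambda_k(M)\le t$.

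**Proposition 3.3.** *One can estimate $\lambda^*$ within 2 in time $2^{O(sr\log(nq))}\mathcal L^{O(1)}$.*

*Proof.* Enumerate the $n\times r$ matrices $V$ in which some $r$ rows form $I_r$ and the other entries lie in $[-1,1]\cap(3n\rho)^{-1}\mathbb Z$. There are $(nq)^{O(sr)}$ of them. For each, use (F2) to minimize $t$ subject to
$$M\in[M],\qquad |t|\le3K,\qquad V^T(M-tI)V\preceq0.$$
All pairs with $2K\le t\le3K$ are feasible, so (F2) applies. Every feasible $t$ is at least $\lambda^*$.

Take a basis of eigenvectors for the $r$ smallest eigenvalues of $M^*$, and select $r$ rows with largest absolute determinant. By Cramer's rule, the same subspace has a basis $V^*$ with $I_r$ in these rows and all entries in $[-1,1]$. Some enumerated $V$, with the same identity rows, satisfies $\|V-V^*\|\le1/(3\rho)$. The matrix $P=(M^*-\lambda^*I)_+$ annihilates $V^*$ and has norm at most $2K$. Thus
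$$V^T(M^*-\lambda^*I)V\preceq V^TPV\preceq I\preceq V^TV,$$
so $t=\lambda^*+1$ is feasible for this $V$. ∎

**Proposition 3.4.** *One can estimate $\lambda^*$ within 1 in time $2^{O(nr\log n)}\mathcal L^{O(1)}$.*

*Proof.* We show that $\lambda^*<t$ if and only if there are $V\in\mathbb R^{n\times r}$ and a symmetric $Z\in\mathbb R^{r\times r}$ with
$$V^T\bigl(\Pi(C+VZV^T)-tI\bigr)V=-I. \tag{5}$$
Sufficiency follows from the variational characterization of $\lambda_k$.

For necessity, let $V$ contain orthonormal eigenvectors for the $r$ smallest eigenvalues of $M^*$. For $\alpha>0$, let $M_\alpha$ minimize
$$\|M-C\|_F^2+\alpha\|V^T(M-M^*)V\|_F^2$$
over $[M]$. The optimality condition is $M_\alpha=\Pi(C+VZV^T)$, where $Z=-\alpha V^T(M_\alpha-M^*)V$. Comparison with $M^*$ gives $\|V^T(M_\alpha-M^*)V\|_F^2\le\rho^2/\alpha$. Hence $V^T(M_\alpha-tI)V\prec0$ for large $\alpha$. Replacing $(V,Z)$ by $(VB,B^{-1}ZB^{-T})$ for a suitable invertible $B$ gives (5).

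System (5) has at most $2nr$ unknowns. Use (F3) to list the realizable signs of the cubic polynomials $(VZV^T)_{ij}\pm R_{ij}$. For each sign vector, (5) becomes a polynomial system of degree at most five. A second application of (F3) decides whether it has a solution with those signs. Bisection on $t\in[-\rho,0]$ finishes the computation. ∎

## 4. General reduction approach

### 4.1 Models

We first construct matrix families in which one uncertain quantity may occur in several entries. We then convert them into ordinary interval matrices.

**Definition 3** (model). A *model of type $(s_0,r_0)$* is a family of symmetric matrices of order $n_0=s_0+r_0$ of the form
$$\Bigl\{M_0+\sum_\nu(U_\nu Z_\nu V_\nu^T+V_\nu Z_\nu^TU_\nu^T):\ Z_\nu\in[Z_\nu]\Bigr\}.$$
The sum has at most four terms, and all data are rational. Each $[Z_\nu]$ is an $a_\nu\times b_\nu$ interval matrix with independent entries and largest radius $\theta_\nu$.

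The *value* of the model is the minimum of $\lambda_{s_0+1}$ over the family. Its *size* is the largest of the numbers $n_0,a_\nu,b_\nu$. Its *weight* is
$$\omega=\max_\nu\ \theta_\nu\sqrt{a_\nu b_\nu}\,\|U_\nu\|\,\|V_\nu\|.$$

**Lemma 4.1.** *Suppose a model has $s_0\le s$, $r_0\le r$ and size at most $n/16$. Given a rational $\eta>0$, one can construct, in time polynomial in $n$ and the input length, a rational symmetric interval matrix of order $n$ with $nw\le2^{11}\omega$. Its $\underline{\lambda_k}$ is within $\eta$ of the value of the model.*

*Proof.* Absorb the centres of the $[Z_\nu]$ into $M_0$, and discard zero terms. Put $m_\nu=\lfloor n/(16a_\nu)\rfloor$ and $m'_\nu=\lfloor n/(16b_\nu)\rfloor$. Choose positive rationals $\alpha_\nu,\beta_\nu$ such that
$$m_\nu\alpha_\nu^2\|U_\nu\|^2,\quad m'_\nu\beta_\nu^2\|V_\nu\|^2\ \in[1/32,\,1/8].$$
For every $\nu$, stack $m_\nu$ copies of $\alpha_\nu U_\nu^T$ and $m'_\nu$ copies of $\beta_\nu V_\nu^T$. This uses at most $n/2$ rows. Add zero rows to obtain an $(n-n_0)\times n_0$ matrix $J$. We have $\|J\|\le1$, so
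$$Q=\begin{pmatrix}J&(I-JJ^T)^{1/2}\\(I-J^TJ)^{1/2}&-J^T\end{pmatrix}$$
is orthogonal.

Define a symmetric perturbation $\Delta$ of order $n$ as follows. Each block indexed by a copy of $\alpha_\nu U_\nu^T$ and a copy of $\beta_\nu V_\nu^T$ ranges independently over $[Z_\nu]/(m_\nu m'_\nu\alpha_\nu\beta_\nu)$. The transposed blocks are fixed by symmetry, and all other entries vanish. Since
$$m_\nu m'_\nu\alpha_\nu\beta_\nu\ge\frac{n}{2^{10}\sqrt{a_\nu b_\nu}\,\|U_\nu\|\|V_\nu\|},$$
the widths satisfy $nw\le2^{11}\omega$. Adding $M_0$ to the leading $n_0\times n_0$ block of $Q^T\Delta Q$ gives exactly the matrices of the model.

Take the centre
$$C=Q\operatorname{diag}(M_0,\ K'I_{s-s_0},\ -K'I_{r-r_0})\,Q^T.$$
By Lemma 2.2, a number $K'$ of polynomial bit length makes $\lambda_k(C+\Delta)$ differ from the corresponding $\lambda_{s_0+1}$ by at most $\eta/2$, for every $\Delta$. Finally, use (F1) to approximate $C$ within $\eta/2$ by a rational symmetric matrix. ∎

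**Definition 4** (test). A *test with gap $\gamma>0$* for a formula is a list of models with two properties:

- If the formula is satisfiable, some model has value at most $0$.
- If it is unsatisfiable, every model has value greater than $\gamma$.

The test *fits* $(n,k,q)$ if each model has $s_0\le s$, $r_0\le r$, size at most $n/16$, and $2^{13}\omega/\gamma\le q$.

If a test fits, one call to $\mathrm{EIG}(n,k,q)$ per model decides satisfiability. Indeed, apply Lemma 4.1 with $\eta=\epsilon=\gamma/4$. The formula is satisfiable exactly when some call returns $u\le\gamma/2$.

### 4.2 Fixing a trace

Let $d$ be a power of two, and let $H$ be the Sylvester–Hadamard matrix of order $d$, so that $H^TH=dI$ and all entries are $\pm1$. Define $\mathcal T_d(\theta)$ to be the set of matrices
$$Z_1+Z_1^T+H(Z_2+Z_2^T)H^T/d,$$
where $Z_1,Z_2$ are strictly upper triangular with entries in $[-2\theta,2\theta]$. In a model, this family takes two terms, each of weight at most $2\theta d$.

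**Lemma 4.2.** *Every member of $\mathcal T_d(\theta)$ has trace zero. If $E$ is symmetric with entries in $[-\theta,\theta]$, then $E^\circ\in\mathcal T_d(\theta)$.*

*Proof.* The first statement follows from $H^TH=dI$. For the second, use $Z_1$ for the off-diagonal part of $E^\circ$. Its diagonal part $D$ has trace zero and entries in $[-2\theta,2\theta]$. Thus $H^TDH/d$ has zero diagonal and entries in $[-2\theta,2\theta]$. Choose $Z_2+Z_2^T=H^TDH/d$. ∎

### 4.3 Packing a graph into matrix products

A *board* is a collection of $a\times b$ arrays of cells, numbered $0,\dots,p-1$, with some cells declared *live*. A pair of distinct arrays $u,v$ may have one *link* $(P_{uv},Q_{uv})$. Here $Q_{uv}$ is a permutation matrix of order $b$, and $P_{uv}$ is plus or minus a permutation matrix of order $a$. We set $P_{vu}=P_{uv}^T$ and $Q_{vu}=Q_{uv}^T$. Both matrices are zero when there is no link.

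The *graph of the board* has the live cells as vertices. It joins cell $(i,j)$ of $u$ to cell $(i',j')$ of $v$ when $(P_{uv})_{ii'}(Q_{uv})_{jj'}\ne0$, and this product is the sign of the edge. If the matrices $X_v$ vanish outside the live cells, then the entry of
$$\sum_vP_{uv}X_vQ_{uv}^T \tag{6}$$
at a live cell is the signed sum of the values at its neighbours.

**Lemma 4.3.** *Let $ab=2^h\ge2$. Let a signed loopless multigraph of bounded degree have its vertices at distinct cells of array 0. One can construct in polynomial time a board with $O(h)$ arrays, each having $O(1)$ links, whose graph replaces every edge by a path of length $\ell=4h-1$. The last edge of this path has the original sign, and the others are positive.*

*The links do not depend on the signs. Changing the sign of an edge only moves the last interior vertex of its path between two arrays with equally many links.*

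*Proof.* Split the edges into $O(1)$ matchings and orient them. For each matching, extend the map from tails to heads to a permutation of the cells, and factor it by (F5). Each $\pi_i$ flips a bit of a row or column number, so it can serve as a link.

For each matching and each stage $i$, introduce arrays $\mathsf S_i,\mathsf F_i,\mathsf W_i$, with $\mathsf W_0$ equal to array 0. Link $\mathsf W_{i-1}$ to $\mathsf S_i$ and $\mathsf F_i$ by the identity. Link $\mathsf S_i$ to $\mathsf W_i$ by the identity, and $\mathsf F_i$ to $\mathsf W_i$ by $\pi_i$. Use two copies $\mathsf W^+,\mathsf W^-$ of the final array $\mathsf W_{2h-1}$, linked to array 0 by the identity with signs $+$ and $-$, respectively.

A path starts at its tail. At stage $i$ it passes through $\mathsf S_i$ if its position stays fixed, and through $\mathsf F_i$ otherwise. It reaches its head through the final copy with the required sign.

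Declare the original vertices and the cells of these paths live. Paths of one matching occupy distinct positions after every stage. Hence the only live neighbours of an interior cell are its predecessor and its successor. ∎

## 5. Hard instances

Fix a 3-CNF formula with $m$ clauses, where $m$ is large. The notation $\tilde O$ and $\tilde\Omega$ hides absolute powers of $\log m$.

### 5.1 Moderate precision

Take $\Gamma$ and $\mu$ from (F4). Let $T$ be the least power of two that is at least $|V(\Gamma)|$, and put $g=4\gamma_0|V(\Gamma)|$. We may assume $g/4\le\mu\le|E(\Gamma)|$, since otherwise the answer is known.

**Lemma 5.1.** *Let $G=AXB^T$ have size $s_0\times r_0$, where $r_0$ is a power of two and $X$ ranges over an interval matrix. Given $\Theta\ge g$, $\tau>0$, $\theta\ge0$ and a symmetric $S$, consider the model*
$$\begin{pmatrix}\tau I&G\\G^T&N/\tau\end{pmatrix},\qquad N\in\frac\Theta{r_0}I+S^\circ+\mathcal T_{r_0}(\theta). \tag{7}$$

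(i) *If some $X$ gives $\|G\|_F^2\ge\Theta$ and $|G^TG-S|\le\theta$ entrywise, the value is at most $0$.*

(ii) *If every $X$ gives $\|G\|_F^2\le\Theta-g$, the value exceeds*
$$\gamma=\frac{g}{2(\Theta/\tau+r_0\tau)}.$$

*Proof.* In (i), Lemma 4.2 allows the choice $N=(\Theta/r_0)I+(G^TG)^\circ\preceq G^TG$. The Schur complement of $\tau I$ is then negative semidefinite, so there are only $s_0$ positive eigenvalues.

In (ii), note that $\gamma<\tau$. If a matrix of the model had $\lambda_{s_0+1}\le\gamma$, a Schur complement would give $N/\tau-\gamma I\preceq G^TG/(\tau-\gamma)$. Taking traces,
$$\Theta-g\ge(\tau-\gamma)(\Theta/\tau-\gamma r_0)\ge\Theta-g/2,$$
a contradiction. ∎

**Proposition 5.2.** *The formula has a test of each of the following kinds. In (c), $a$ and $b$ are any powers of two with $ab=T$. Each test contains $2^{O(m/\log m)}$ models and can be generated in polynomial time per model.*

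| | $s_0$ | $r_0$ | size | $\omega/\gamma$ |
|---|---|---|---|---|
| (a) | $O(T)$ | $1$ | $O(T)$ | $O(1)$ |
| (b) | $1$ | $O(T)$ | $O(T)$ | $O(T)$ |
| (c) | $O(a\log T)$ | $O(b\log T)$ | $O((a+b)\log T)$ | $\tilde O(\sqrt b+b/\sqrt a)$ |

*Proof.* Let $D$ be an oriented edge–vertex incidence matrix of $\Gamma$. Then $\|D\|=O(1)$, and the maximum of $\|Dx\|^2$ for $x\in[-1,1]^{V(\Gamma)}$ is $4\operatorname{maxcut}(\Gamma)$.

For (a), use (7) with $G=Dx$, $\Theta=4\mu$, $S=0$, $\theta=4|E(\Gamma)|$ and $\tau=\lceil\sqrt T\rceil$. Since $\mathcal T_1(\theta)=\{0\}$, we get $\omega=O(\sqrt T)$ and $\gamma=\Omega(\sqrt T)$.

For (b), use $G=x^TD^T$, padded with zero columns, together with $\Theta=4\mu$, $S=0$, $\theta=4$ and $\tau=1$. Then $\omega=O(T)$ and $\gamma=\Omega(1)$.

For (c), we encode the cut problem on a board. We then show that, for some choice of signs, $G^TG$ is entrywise close to a matrix from a short list.

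*The quadratic form.* Split the vertices into at most $\lceil m/\log m\rceil$ classes of size $\tilde O(1)$. Choose a sign for each class, and let $\sigma_\alpha$ be the sign of the class of vertex $\alpha$. Give edge $\alpha\beta$ the sign $-\sigma_\alpha\sigma_\beta$, and apply Lemma 4.3.

Let $X=\operatorname{diag}(X_0,\dots,X_{p-1})$ have entries in $[-1,1]$ at live cells and zero elsewhere. Give $A$ one block row for each link $uv$, with $I$ in block column $u$ and $P_{uv}$ in block column $v$. Define $B$ likewise using $Q_{uv}$, and pad it with zero rows to a power of two.

Both matrices have $O(1)$ nonzero entries per row and column, all equal to $\pm1$. In particular, their norms are $O(1)$. If array $u$ has $d_u$ links, then $G=AXB^T$ satisfies
$$\|G\|_F^2=\sum_ud_u^2\|X_u\|_F^2+2\sum_{\text{links }uv}\langle X_u,P_{uv}X_vQ_{uv}^T\rangle. \tag{8}$$

This convex function is maximized with all live entries equal to $\pm1$. The first sum is then a known constant, independent of $\sigma$. Suppose the original vertices have values $\sigma_\alpha\xi_\alpha$, with $\xi_\alpha=\pm1$. The best contribution of a path to the second sum is $\ell$ if $\xi$ cuts its edge, and $\ell-2$ otherwise. In both cases it is attained by copying the value at the tail along the interior of the path. Therefore
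$$\max_X\|G\|_F^2=\Theta_0+4\operatorname{maxcut}(\Gamma),$$
where $\Theta_0=\tilde O(T)$ is known and independent of $\sigma$. Put $\Theta=\Theta_0+4\mu$.

*Controlling $G^TG$.* Fix a maximum cut $\xi$. Choose the class signs independently and uniformly, and use the maximizing $X$ just described.

Each entry of $X$ depends on at most two class signs, and each class sign affects $\tilde O(1)$ entries. Reversing all signs negates $X$. Consequently, each entry of $G$ is bounded by a constant, has mean zero, and depends on $O(1)$ signs. Each sign affects $\tilde O(1)$ entries of $G$.

Entries that depend on disjoint sets of signs have a product of mean zero. Hence
$$\sum_{j,j'}\bigl|\mathbb E(G^TG)_{jj'}\bigr|=\tilde O(s_0r_0)=\tilde O(T).$$
Keep only the entries of $\mathbb E\,G^TG$ whose absolute values exceed a suitable threshold of order $\tilde O(1)$, and round them to integers. This gives a symmetric matrix $S$ with at most $m/\log^2m$ nonzero entries, each of magnitude $O(s_0)$.

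An entry of $G^TG$ depends on $O(s_0)$ signs, and changing one sign changes it by $\tilde O(1)$. The bounded differences inequality [19] and a union bound show that, for some $\sigma$, every entry is within $\tilde O(\sqrt{s_0})$ of its mean. For that $\sigma$,
$$|G^TG-S|\le\theta\quad\text{entrywise},$$
where $\theta=\tilde O(\sqrt a)$ can be fixed in advance.

*The test.* List the models (7), with $\tau=\lceil\sqrt a\rceil$, for all choices of class signs and all symmetric integer matrices $S$ obeying these sparsity and magnitude bounds. There are $2^{O(m/\log m)}$ choices. Lemma 5.1 shows that the list is a test. Finally,
$$\omega=\tilde O(\sqrt{ab}+r_0\theta/\tau)=\tilde O(\sqrt{ab}+b),\qquad\gamma=\tilde\Omega(\sqrt a).\qquad∎$$

### 5.2 High precision

We now let a single real variable represent many Boolean variables.

**Proposition 5.3.** *There is an absolute constant $c_1\geq1$ with the following property. If $s\ge1$ and $b$ is a power of two with $c_1(m+sb)\le b^2$, then the formula has a test consisting of one model, computable in time polynomial in $b$. It has $s_0=s$, size $O(b\log b)$, and*
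$$\omega/\gamma\le2^{O(m/(sb)+\log b)}.$$

*Proof.* By the usual copying of variables, assume that there are $O(m)$ clauses of length at most three and that every variable occurs a bounded number of times. Add unused variables and arrange all variables in $f=sb/2$ groups of equal length $L=O(1+m/(sb))$.

*A linear system.* For each group introduce
$$y_{j-1}\in[-1,1],\qquad z_{j-1},\,p_j,\,p'_j\in[0,1]\qquad(1\le j\le L),$$
and put $y_L=z_L=0$. Impose
$$y_{j-1}=p_j-p'_j,\qquad3(p_j+p'_j)=2+y_j,\qquad9z_{j-1}=4+4y_j+z_j. \tag{9}$$
The numbers $p_j,p'_j$ represent the two literals of the $j$th variable. For each clause, require the sum of its literal values to lie in $[1/3,3]$. Equations (9) imply
$$z_{j-1}-y_{j-1}^2=(z_j-y_j^2)/9+4p_jp'_j. \tag{10}$$
Let $\Sigma$ be the sum of $z_0-y_0^2$ over all groups.

Suppose the formula is satisfiable. Working down from $j=L$, give the true literal the value $(2+y_j)/3\in[1/3,1]$ and the false literal the value zero. This produces a solution with $z_j=y_j^2$ throughout, so $\Sigma=0$.

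Suppose it is unsatisfiable. Consider values within their ranges that violate each constraint by at most $\delta\le1/30$. Every clause has a literal of value at least $1/10$. Hence $p_j,p'_j\ge1/10$ for some variable, since otherwise these literals would define a satisfying assignment. Identity (10) holds with error $O(\delta)$. Summing with weights $9^{1-j}$ gives
$$\Sigma\ge\zeta-O(f\delta),\qquad\zeta:=9^{-L}/4. \tag{11}$$

*Placement on a board.* Move the variable terms of each constraint to one side, and form the incidence multigraph of variables and constraints. Represent an integer coefficient $e$ by $|e|$ parallel edges with sign opposite to that of $e$. The degree is bounded, and there are $O(m+sb)\le b^2$ vertices.

Place these vertices in a $b\times b$ array. In the first $s$ rows, put the variables $y_0$ in the left half and the variables $z_0$ in the right half. Apply Lemma 4.3.

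Along each path, starting from its variable, the interior cells are alternately *checks* and *copies*. Require the signed sum of the neighbours of an interior check to be zero. There are $2h-1$ such checks, an odd number, so the path delivers the variable with the sign of its coefficient. Each original constraint is now also a check on a signed sum of neighbours. If all checks hold within $\delta'$, the original constraints hold within $O(\ell\delta')$.

Let $X=\operatorname{diag}(X_0,\dots,X_{p-1})$. Variable cells have their given ranges, copies range over $[-1,1]$, and all other entries are zero. Form the block matrices $A_2=(P_{uv})$ and $B_2=(Q_{uv})$. The diagonal blocks of $A_2XB_2^T$ are the sums (6).

Let $A_1$ select the first $s$ rows of array 0. Let $B_1$ select its columns and multiply the right half by a number $\kappa\in(0,1/2]$, chosen below. Define
$$G=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix}=\begin{pmatrix}A_1\\A_2\end{pmatrix}X\begin{pmatrix}B_1\\B_2\end{pmatrix}^T-F.$$
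The entries of the product are bounded by an absolute constant $c_2$. The interval matrix for $F$ is specified as follows:

- Its $(1,1)$ block equals $0$ in the left half and $1/(2\kappa)$ in the right half.
- At a check cell in the $(2,2)$ block, it ranges over the interval or single value required by that check.
- Every other entry ranges over $[-c_2,c_2]$.

With $\Theta=f/(4\kappa^2)$, we have
$$\|G_{11}\|_F^2=\Theta-\Sigma+\kappa^2\sum_{\text{groups}}z_0^2. \tag{12}$$

*The model.* Take
$$M=\begin{pmatrix}\operatorname{diag}(I_s,0)&G\\G^T&\operatorname{diag}(N,0)\end{pmatrix},\qquad N\in\frac\Theta bI+\mathcal T_b(s/\kappa^2).$$
It has four terms, $s_0=s$, and size $O(b\log b)$.

If the formula is satisfiable, choose $X$ with $\Sigma=0$ that passes all checks. Choose $F$ so that $G_{12},G_{21},G_{22}$ vanish. By (12) and Lemma 4.2, we may take
$$N=(\Theta/b)I+(G_{11}^TG_{11})^\circ\preceq G_{11}^TG_{11}.$$
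Then $\lambda_{s+1}(M)\le0$.

Conversely, suppose $\lambda_{s+1}(M)\le\gamma$, where $0<\gamma\le1/2$. The Schur complement of $(1-\gamma)I_s$ in $M-\gamma I$ is negative semidefinite. Its $2\times2$ principal minors give
$$(G_{22})_{ij}^2\le\gamma\left(\gamma+\frac{\|G_{12}e_j\|^2}{1-\gamma}\right)=O(s\gamma).$$
Thus the original constraints hold within $\delta=O(\ell\sqrt{s\gamma})$. The trace of the block containing $N$ gives $\|G_{11}\|_F^2\ge(1-\gamma)(\Theta-\gamma b)$. By (12),
$$\Sigma\le f\kappa^2+\gamma(\Theta+b). \tag{13}$$

First choose $\kappa$ so that $f\kappa^2\le\zeta/4$. Then choose $\gamma$ so that $\gamma(\Theta+b)\le\zeta/4$, $\delta\le1/30$, and the error term in (11) is at most $\zeta/4$. Both can be taken to be powers of two of size $2^{-O(L+\log b)}$.

For an unsatisfiable formula, (11) and (13) would now give $3\zeta/4\le\Sigma\le\zeta/2$. Hence the value exceeds $\gamma$. The weight is $2^{O(L+\log b)}$, which proves the stated bound. ∎

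## 6. Results

### 6.1 Proof of Theorem 2.1

Part (a) follows by choosing the fastest of the methods in Propositions 3.1–3.4. The estimate $\Psi=O(\Phi\log^2(2\Phi))$ follows term by term, using $n\le sr+1$ for the third term.

For (b), take a formula with $m$ clauses, where $m$ is large. Let $T=\tilde O(m)$ be as in Section 5.1, and put $\Lambda=\log^2m$. We claim that, for sufficiently large absolute constants $d$ and $q_0$, one of our tests fits every triple satisfying
$$q\ge q_0,\qquad\Phi\ge T\Lambda^d. \tag{14}$$
Choose a constant $c_3$ so that the size in Proposition 5.2(a) is at most $c_3T/16$. There are four cases.

*Case 1: $s\ge c_3T$.* Test (a) of Proposition 5.2 fits. Its constant ratio $\omega/\gamma$ determines $q_0$.

*Case 2: $s<\Lambda$ and $sr\ge T\Lambda^3$.* Here $r\ge T\Lambda^2$ and $q\ge\Phi/s^{3/2}\ge T\Lambda^{d-3/2}$. Test (b) fits.

*Case 3: $\Lambda\le s<c_3T$ and $sr\ge T\Lambda^3$.* Let $a$ be the largest power of two not exceeding $s/\Lambda$. Then $a\le T$, and
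$$b=T/a\le2T\Lambda/s\le2r/\Lambda^2.$$
Test (c) therefore meets the conditions on type and size. It has
$$\omega/\gamma=\tilde O\bigl(\sqrt{T/s}+T/s^{3/2}\bigr).$$
By (14), $q\ge\Lambda^{d/2}\sqrt{T/s}$ and $q\ge\Lambda^dT/s^{3/2}$. The test fits when $d$ is large enough.

*Case 4: $sr<T\Lambda^3$.* The last two terms of $\Phi$ give
$$\min\{\log q,\ n/s\}\ge\frac{T\Lambda^d}{sr}>\Lambda^{d-3}. \tag{15}$$
In particular, $r\ge n/2$, and so $r^2\ge T\Lambda^d/2$. Let $b$ be the largest power of two not exceeding $r/\Lambda$. Then
$$b^2\ge T\Lambda^{d-2}/8,\qquad s\le4b\Lambda^{4-d},\qquad\log b=O(\log m).$$
For $d\ge5$, Proposition 5.3 applies and gives a model of size $O(r/\log m)$. Moreover, (15) implies
$$m/(sb)+\log b\le2T\Lambda/(sr)+O(\log m)=o(\log q).$$
This test fits, which proves the claim.

Now consider a sequence as in Theorem 2.1(b). Choose $j=\Theta(T\Lambda^d)$ with $\Phi_j\ge T\Lambda^d$. There is an absolute constant $c$ such that, for large $m$,
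$$m\le\Phi_j\le m\log^{c-1}m.$$
The $j$th triple can be computed in time $2^{o(m)}$. Hence every instance produced by Lemma 4.1 has length and construction time $2^{o(m)}$.

An algorithm with the running time excluded in (b) would solve each such instance in time $2^{o(m)}$. The test has $2^{O(m/\log m)}$ models. Satisfiability could thus be decided in time $2^{o(m)}$, contrary to ETH. ∎

### 6.2 Examples

Table 1 compares (1) with Theorem 2.1 for fixed rational $\alpha>0$, rounding $q$ to an integer. Each row gives an admissible sequence in Theorem 2.1(b): for each $j$, take the least sufficiently large $n$ with $\Phi\ge j$.

**Table 1.** Exponents of the running time, up to powers of $\log n$. The last column is attained unconditionally and is optimal under ETH.

| $k$ | $q$ | Exponent in (1) | Exponent in Theorem 2.1 |
|---|---|---|---|
| $\lceil n/2\rceil$ | $n^\alpha$ | $n^2$ | $n^{\min\{1+2\alpha,\,2\}}$ |
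| $n-1$ | $n^\alpha$ | $n^2$ | $n$ |
| $n-1$ | $2^{n^\alpha}$ | $n^{2+\alpha}$ | $n$ |
| $2$ | $n^\alpha$ | $n^2$ | $n^{\min\{\alpha,\,1\}}$ |
| $2$ | $2^{n^\alpha}$ | $n^{2+\alpha}$ | $n^{\min\{1+\alpha,\,2\}}$ |

The two ends of the spectrum behave differently. For $\underline{\lambda_{n-1}}$, which occurs in tests for index-1 saddle points [20], the exponent stays nearly linear at every precision. The endpoint $\underline{\lambda_2}$ is much cheaper at coarse precision, but under ETH it requires a nearly quadratic exponent at precision $\epsilon=2^{-n}nw$.

## 7. Conclusions

We have shown that the least $k$th eigenvalue of a symmetric interval matrix can be enclosed in time $2^{O(\Phi\log^2(2\Phi))}\mathcal L^{O(1)}$. Under ETH and the conditions of Theorem 2.1(b), only polylogarithmic factors can be removed from this exponent. In particular, the quadratic exponent of entrywise bisection is essentially unavoidable for middle eigenvalues once $\epsilon\le w\sqrt n$, while it can be greatly reduced in the other regimes described by $\Phi$.

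These are worst-case results. The constants in the algorithms are large, and we have not tested them numerically. We leave open the exact logarithmic factors, and whether the lower bound persists when all off-diagonal widths are equal.
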